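# A sharp time limit for phase-ordering kinetics in the quenched regime on stock return spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin dynamics of a quartic $O(N)$ model has been proposed as a probe of signals in the continuous spectrum of stock return correlations. Its solution rests on a self-averaging hypothesis, the quenched regime. We determine how long this hypothesis holds at positive temperatures below the critical one. For an arbitrary spectrum, the quenched solution is accurate if and only if the variance it predicts for the slowest mode is $o(N)$. For uncorrelated Gaussian returns, this means exactly $t=o(N^{2/3})$. For sample covariance matrices of Gaussian returns, no signal can lengthen this window, provided the population spectrum is bounded above and below apart from a fixed number of discarded factors. In the same class, the quenched memory function is $O(t^{-3/4}+N^{-1/2})$, and pure noise attains the exponent $3/4$. Finally, for pure noise we solve the slow modes at times from order $N^{2/3}$ to $o(N)$. The whole thermal history then acts as one Gaussian perturbation of the initial condition, with an explicit variance.

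## I. Introduction

Mean-field methods replace a fluctuating collective variable by its average. The replacement is usually justified by sending the number $N$ of degrees of freedom to infinity at a fixed time. In data analysis, however, $N$ is set by the data, and the edge of a spectrum is resolved only at late times. One therefore needs to know how late the mean-field solution can be trusted.

Achitouv, Lahoche and Ousmane Samary [1] recently used the spectrum of an empirical correlation matrix to define the relaxation rates of an $O(N)$ model. Following [2–4], they solve the model in the quenched regime and find, for pure noise, a critical temperature $T_c$ and a memory function decaying as $t^{-3/4}$. They then compare the slowest modes of the S&P 500 with those of noise. The quenched hypothesis is tested numerically there, and its range in $t$ is left open.

Ben Arous, Dembo and Guionnet [5] justified this type of solution with $N\to\infty$ taken before $t\to\infty$; see [6] for recent work on non-reciprocal couplings. The time scale $N^{2/3}$ was identified for the spherical spin glass by Fyodorov, Perret and Schehr [7], and the loss of self-averaging was studied further in [8]. These two works concern zero temperature, where the dynamics is explicitly solvable. It is also known that enforcing a spherical constraint only on average gives the wrong law for the condensed mode [9, 10], and fluctuations of the constraint have been computed perturbatively [11]. We know of no previous proof that reaches the time $N^{2/3}$ at a fixed temperature $0<T<T_c$.

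Our starting point is that the closed equation of [1] is exact at every finite $N$, as an equation for a mean. The fluctuation around this mean is an explicit stochastic integral. Estimating it gives both the range of the quenched solution and the law that replaces it.

Section II defines the model and the error of the quenched solution. Section III treats deterministic spectra: it gives the criterion of validity (Theorem 1) and the solution beyond it (Theorem 2). Section IV shows that signal cannot improve the exponents $2/3$ and $3/4$ in a class of Gaussian markets (Theorem 3), and that noise attains them (Theorem 4). We conclude in Section V. The random matrix estimates are in Appendices A and B.

## II. The model

Fix $h,a_0,c,T>0$ and finite rates $0=\lambda_1\le\dots\le\lambda_N$. The quartic model of [1] is

$$
\boxed{dq_\mu=-[\lambda_\mu+\ell(t)]\,q_\mu\,dt+\sqrt{2T}\,dB_\mu,\qquad q_\mu(0)=c,}\tag{1}
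$$

where $\ell=h(a-a_0)$, $a=|q|^2/N$, and the $B_\mu$ are independent Brownian motions. The drift is confining, so there is a unique global solution. We write $\langle\cdot\rangle$, $\Pr$ and $\|\cdot\|_p$ for the mean, probability and $L^p$ norm over the thermal noise. The symbol $*$ denotes convolution on $[0,\infty)$, and $\Phi$ is the standard normal distribution function.

The *quenched solution* $\hat q$ solves (1) with the same noise, but with $\ell$ replaced by $\hat\ell=h(\hat a-a_0)$, where $\hat a=\langle|\hat q|^2\rangle/N$. Put

$$
G(t)=e^{2\int_0^t\hat\ell},\qquad H(t)=\frac1N\sum_\mu e^{-2\lambda_\mu t}.
$$

Then $\hat q=G^{-1/2}\hat y$ is Gaussian, with

$$
\hat y_\mu(t)=c\,e^{-\lambda_\mu t}+\int_0^te^{-\lambda_\mu(t-s)}\sqrt{2TG(s)}\,dB_\mu(s).\tag{2}
$$

The self-consistency condition becomes

$$
\boxed{G'=2h\,(c^2H+2T\,H*G-a_0G),\qquad G(0)=1.}\tag{3}
$$

We do not make the further approximation $\hat\ell\approx0$ used in [1]. With $j(t)=e^{-2ha_0t}$, equation (3) reads

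$$
G=j+2h\,j*(c^2H+2T\,H*G).\tag{4}
$$

This linear Volterra equation has a unique solution, which is positive. Since $H$ is nonincreasing and $1/N\le H\le1$,

$$
G\ge j,\qquad G\ge c_0H\ge c_0/N,\qquad c_0:=\min(1,c^2/a_0).\tag{5}
$$

The detection statistic of [1] is $F_\mu(t)=\langle q_\mu(t)q_\mu(0)\rangle$. Its quenched value and the quenched memory function are

$$
\hat F_\mu(t)=\frac{c^2e^{-\lambda_\mu t}}{\sqrt{G(t)}},\qquad K(t)=\frac1N\sum_\mu\hat F_\mu(t)=\frac{c^2H(t/2)}{\sqrt{G(t)}}.
$$

We measure accuracy by the largest relative error on a linear observable:

$$
\Delta(t)=\sup_{u\ne0}\left\langle\min\left(1,\frac{|u\cdot(q(t)-\hat q(t))|}{\|u\cdot\hat q(t)\|_2}\right)\right\rangle .
$$

Two quantities, both computable from the spectrum, will control it:

$$
v(t)=\frac{\operatorname{Var}\hat q_1(t)}{N}=\frac{2T\int_0^tG}{NG(t)},\qquad m(t)=a_0-2T\int_0^tH .
$$

**Remark.** *The critical temperature of [1] is $a_0/(2\int_0^\infty H)$, for a continuous spectrum. At finite $N$ the zero mode makes this integral diverge. The condition $m(t)>0$ is the finite-time form of $T<T_c$.*

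## III. Analysis at finite $N$

### A. A criterion for the quenched regime

**Theorem 1.** *Let the rates be arbitrary, let $t>0$, and put $\mathcal G(t)=\exp(2\int_0^t\ell)$.*

*(i) We have $\langle\mathcal G(t)\rangle=G(t)$.*

*(ii) If $m(t)\ge m_0>0$, then $v(t)\le C/(NH(t))$ and*

$$
\frac{\operatorname{Var}\mathcal G(t)}{G(t)^2}\le Cv(t),\qquad \Delta(t)\le C\sqrt{v(t)},\qquad \left|\frac{F_\mu(t)}{\hat F_\mu(t)}-1\right|\le Ce^{\lambda_\mu t}\sqrt{v(t)}.
$$

*(iii) At every temperature, $\Delta(t)\ge\Phi(-C/\sqrt{v(t)})-C/N$. The same lower bound holds for the Kolmogorov distance between the laws of $q_1(t)$ and $\hat q_1(t)$.*

*The constants depend only on $h,a_0,c,T$ and, in (ii), on $m_0$.*

Thus, as $N\to\infty$ with $m(t_N)\ge m_0$, we have $\Delta(t_N)\to0$ if and only if $v(t_N)\to0$.

*Proof.* **The radius.** Put $a_1=c^2+a_0+1+4T/h$, $a_*=a_1+1$ and $\varphi=(a-a_1)_+^2$, so that $a\le a_*+\varphi$. The drift of $a$ is at most $2T-2h(a-a_0)a$, which is at most $-2ha_1(a-a_1)$ when $a\ge a_1$. Its quadratic variation has rate $8Ta/N$. Itô's formula gives

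$$
\frac d{dt}\langle\varphi\rangle\le-4ha_1\langle\varphi\rangle+\frac{8T}N(a_*+\langle\varphi\rangle)\le-2ha_1\langle\varphi\rangle+\frac{8Ta_*}{N}.
$$

The same drift bound applies to the deterministic function $\hat a$. Hence, at all times,

$$
\langle\varphi\rangle\le C/N,\qquad\Pr(a>a_*)\le C/N,\qquad\hat a\le a_1.\tag{6}
$$

The Gaussian variable $\hat q_1$ has positive mean and variance $Nv$, and $\|\hat q_1\|_2^2\le Na_*$. It exceeds $2\sqrt{Na_*}$ with probability at least $\Phi(-2\sqrt{a_*/v})$. On the other hand, $|q_1|\le\sqrt{Na_*}$ except with probability $C/N$. This proves (iii).

**Exact linear equations.** Set $y=\sqrt{\mathcal G}\,q$. Then $dy_\mu=-\lambda_\mu y_\mu dt+\sqrt{2T\mathcal G}\,dB_\mu$, so $y$ is given by (2) with $\mathcal G$ in place of $G$. Moreover,

$$
\mathcal G'=2h\left(\frac{|y|^2}N-a_0\mathcal G\right),\qquad d(y_\mu^2)=(2T\mathcal G-2\lambda_\mu y_\mu^2)\,dt+2y_\mu\sqrt{2T\mathcal G}\,dB_\mu .\tag{7}
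$$

For fixed $N$, the drift and the diffusion coefficient of $\mathcal G+|y|^2$ are bounded by a constant times $\mathcal G+|y|^2$. All its moments are therefore locally bounded, and the stochastic integrals below are true martingales.

The drifts in (7) are linear in $\mathcal G$ and the $y_\mu^2$. Taking means shows that $\langle\mathcal G\rangle$ solves (3), which proves (i). It follows that $y$ and $\hat y$ have the same first and second moments. With $z_\mu(r)=e^{-2\lambda_\mu r}$,

$$
Y_\mu:=\langle y_\mu^2\rangle=c^2z_\mu+2T\,G*z_\mu .
$$

Let $\Gamma$ solve (3) with $c=0$, so that $0<\Gamma\le G$, and put $w_\mu=2h\,\Gamma*z_\mu$. These functions satisfy

$$
\Gamma'=-2ha_0\Gamma+\frac{2T}N\sum_\mu w_\mu,\qquad w_\mu'=-2\lambda_\mu w_\mu+2h\Gamma .
$$

By (7), the process $\Gamma(t-s)\mathcal G(s)+N^{-1}\sum_\mu w_\mu(t-s)y_\mu(s)^2$ has no drift on $0\le s\le t$, and it ends at $\mathcal G(t)$. Consequently

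$$
G(t)=\Gamma(t-s)G(s)+\frac1N\sum_\mu w_\mu(t-s)Y_\mu(s),\tag{8}
$$

$$
\boxed{\mathcal G(t)-G(t)=\frac2N\sum_\mu\int_0^tw_\mu(t-s)\,y_\mu(s)\sqrt{2T\mathcal G(s)}\,dB_\mu(s).}\tag{9}
$$

**The variance.** Assume now that $m(t)\ge m_0$. Integrate (3), using $\int_0^tH*G\le\int_0^tH\int_0^tG$, and do the same for $\Gamma$. This gives

$$
2hm_0\int_0^tG\le1+\frac{hc^2a_0}T,\qquad 2hm_0\int_0^t\Gamma\le1.
$$

On $[0,t]$ we deduce that $w_\mu\le1/m_0$, that $Y_\mu\le C$, and, from (4) with $c=0$, that $\Gamma\le C$. By (5), $v\le C/(NH)\le C$.

Since $N^{-1}\sum_\mu Y_\mu=\hat aG$, equation (8) gives $G(r)\le CG(s)$ for $s\le r\le t$. In particular, $G\le C$ and $v(s)\le Cv(t)$ on $[0,t]$.

Let $\rho(s)=\sup_{r\le s}\|\mathcal G(r)\|_2/G(r)$. Itô's formula for $y_\mu^4$ and the Cauchy–Schwarz inequality give

$$
\frac d{ds}\|y_\mu^2\|_2\le-2\lambda_\mu\|y_\mu^2\|_2+6T\|\mathcal G\|_2 .
$$

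Thus $\|y_\mu^2\|_2\le3\rho Y_\mu$ and $\langle y_\mu^2\mathcal G\rangle\le3\rho^2Y_\mu G$. The part of (9) coming from $s\in[L,t]$ therefore has variance

$$
\frac{8T}{N^2}\int_L^t\sum_\mu w_\mu(t-s)^2\langle y_\mu^2\mathcal G\rangle\,ds\le\frac{24T\,G(t)}{m_0N}\int_L^t\rho^2G\,ds.\tag{10}
$$

Here we bounded one factor $w_\mu$ by $1/m_0$ and summed the other using (8).

Apply (10) with $L=0$ at every time up to $t$. Since $NG\ge c_0$, we get $\rho(s)^2\le1+C\int_0^s\rho^2G$, and Gronwall's lemma yields $\rho\le C$. Returning to (10),

$$
\operatorname{Var}\mathcal G(s)\le Cv(s)G(s)^2\le Cv(t)G(s)^2,\qquad s\le t.\tag{11}
$$

**The trajectories.** At time $t$,

$$
q-\hat q=G^{-1/2}(y-\hat y)+\big(1-\sqrt{\mathcal G/G}\big)\,q.\tag{12}
$$

Since $(\sqrt{\mathcal G}-\sqrt G)^2\le(\mathcal G-G)^2/G$, Itô's isometry and (11) give

$$
\|u\cdot(y-\hat y)\|_2\le C\sqrt v\,\|u\cdot\hat y\|_2,\qquad\big\|1-\sqrt{\mathcal G/G}\big\|_2\le C\sqrt v .
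$$

The event $\Omega=\{\mathcal G(t)\ge G(t)/2\}$ has $\Pr(\Omega^c)\le Cv$. Also $\|1_\Omega\,u\cdot q\|_2\le\sqrt2\,\|u\cdot\hat q\|_2$, because $y$ and $\hat y$ have the same second moments. Cauchy–Schwarz in (12) now gives $\Delta\le C\sqrt v+Cv\le C\sqrt v$.

Finally, by (6),

$$
\langle q_\mu^2\rangle\le\frac{2Y_\mu}G+N\big(a_*\Pr(\Omega^c)+\langle\varphi\rangle\big)\le\frac CG .
$$

So (12) gives $\|q_\mu-\hat q_\mu\|_1\le C\sqrt{v/G}$, which implies the bound on $F_\mu$. ∎

**Remark.** *The bound (6) holds for every spectrum. The divergence of $a(t)$ reported in [1] for strongly correlated data is therefore not a property of the continuous-time equation (1).*

### B. The end of the quenched regime

Section IV will show that the spectra of interest satisfy

$$
H(t)\le A\,U(t)\ \text{ for all }t\ge0,\qquad U(t):=(1+t)^{-3/2}+N^{-1}.\tag{13}
$$

Constants may now also depend on $A$ and on a fixed number $\tau>0$.

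**Lemma 1.** *Assume (13) and $m(t_0)\ge m_0>0$. Then $G\le CU$ on $[0,t_0]$. If moreover $t_0=\tau N^{2/3}$, there is $\delta>0$ such that, for large $N$, $\Delta(t)\ge\delta$ for every $t\ge t_0$.*

*Proof.* Put $\tilde H=H1_{[0,t_0]}$, $f=4hT\,j*\tilde H$ and $f_0=j+2hc^2\,j*\tilde H$. Equation (4) becomes $G=f_0+f_1+f*G$, where

$$
0\le f_1(t)\le C\,H(t_0)\Big(1+\int_0^tG\Big)1_{t>t_0},\qquad\int_0^\infty f\le\theta:=1-\frac{m_0}{a_0}<1.
$$

In a convolution of $n+1$ factors evaluated at $t$, one argument is at least $t/(n+1)$. Also $U(t/(n+1))\le(n+1)^{3/2}U(t)$. This gives first $f,f_0\le CU$. Since $\int_0^\infty f_0\le C$, it then gives

$$
(f^{*n}*f_0)(t)\le C(n+1)^{5/2}\theta^{n-1}U(t),\qquad n\ge1.
$$

Summing the series $G=\sum_{n\ge0}f^{*n}*(f_0+f_1)$, we obtain

$$
G(t)\le CU(t)+C\,H(t_0)\Big(1+\int_0^tG\Big)1_{t>t_0}.
$$

This proves the first claim. For $t\ge t_0=\tau N^{2/3}\ge1$, it gives $NG(t)\le C(1+\int_0^tG)\le C\int_0^tG$, where the last step uses $G\ge j$. Hence $v(t)\ge1/C$, and Theorem 1(iii) applies. ∎

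### C. The solution at later times

**Theorem 2.** *Consider a sequence of spectra satisfying (13) with a fixed $A$, and such that $H(s)\to H_\infty(s)$ for each $s>0$. Assume that $T<T_c:=a_0/(2\int_0^\infty H_\infty)<\infty$, and put*

$$
m=a_0\Big(1-\frac T{T_c}\Big),\qquad\kappa=\left(\frac{T_c/T-1}{1+T_c/(ha_0c^2)}\right)^{1/2}.
$$

*There are independent standard Gaussian variables $g_\mu$, each a linear functional of $B_\mu$, with the following property. If $t=t_N$ satisfies $\tau N^{2/3}\le t=o(N)$, then*

$$
\boxed{\frac{q_\mu(t)}{\sqrt N}=\sqrt m\;\frac{(\kappa+g_\mu)\,e^{-\lambda_\mu t}}{\big(\sum_\nu(\kappa+g_\nu)^2e^{-2\lambda_\nu t}\big)^{1/2}}+o(1)}\tag{14}
$$

*in $L^2$, uniformly in $\mu$. The quenched solution instead gives*

$$
\frac{\hat F_\mu(t)}{c\sqrt N}=\sqrt m\;\frac{\kappa\,e^{-\lambda_\mu t}}{\big((1+\kappa^2)\sum_\nu e^{-2\lambda_\nu t}\big)^{1/2}}+o(1).\tag{15}
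$$

Formula (14) has the form of the zero-temperature solution used in [7, 8], started from the perturbed amplitudes $\kappa+g_\mu$.

*Proof.* By (13) and $t=o(N)$, we have $m(t)\to m$. So Lemma 1 and all estimates in the proof of Theorem 1 apply on $[0,t]$.

Let $G_\infty$ and $\Gamma_\infty$ be the solutions associated with $H_\infty$. By (4), bounded convergence and Gronwall's lemma, $G\to G_\infty$ and $\Gamma\to\Gamma_\infty$ locally uniformly. Both limits are at most $C(1+s)^{-3/2}$. Integrating (3) over $[0,\infty)$ gives

$$
2h\int_0^\infty\Gamma_\infty=\frac1m,\qquad\omega^2:=2T\int_0^\infty G_\infty=\frac Tm\Big(\frac1h+\frac{c^2a_0}{T_c}\Big)=\frac{c^2}{\kappa^2}.
$$

Define $g_\mu$ by

$$
\xi_\mu(s)=c+\int_0^s\sqrt{2TG_\infty}\,dB_\mu,\qquad\xi_\mu:=\xi_\mu(\infty)=\omega(\kappa+g_\mu).
$$

In each step below we fix $L$, let $N\to\infty$, and then let $L\to\infty$. We repeatedly use

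$$
\int_L^tG\le C\Big(L^{-1/2}+\frac tN\Big),\qquad|z(r)|^2=NH(2r)\le C\ \text{ for }r\ge t/8,\tag{16}
$$

where $|\cdot|$ is the Euclidean norm on $\mathbb R^N$.

**The mean of $\mathcal G$.** We claim that, uniformly for $r\in[t/2,t]$,

$$
|w(r)-z(r)/m|\to0,\qquad|Y(r)-(c^2+\omega^2)z(r)|\to0.\tag{17}
$$

Both statements concern $\int_0^r\phi(s)z(r-s)\,ds$, with $\phi=2h\Gamma$ or $\phi=2TG$. We split this integral into three parts.

- For $s\le L$, we have $0\le z_\mu(r-s)-z_\mu(r)\le2\lambda_\mu Le^{-\lambda_\mu t/2}\le(CL/t)\,z_\mu(t/8)$. This part is therefore $z(r)\int_0^L\phi+o(1)$.
- The part $L\le s\le r/2$ has norm at most $C(L^{-1/2}+t/N)$, by (16).
- For $s\ge r/2$, we have $\phi\le C/N$. This part has norm at most $(C/N)\int_0^t\sqrt{NU}\le C(t^{1/4}N^{-1/2}+t/N)$, which tends to zero.

This proves (17). Now take $s=t/2$ in (8). Since $N\Gamma(t/2)G(t/2)\le C/N$,

$$
NG(t)=\frac{c^2+\omega^2}m\sum_\nu z_\nu(t)+o(1).\tag{18}
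$$

This proves (15).

**The fluctuation of $\mathcal G$.** We compare $N$ times (9) with

$$
\frac1m\sum_\nu z_\nu(t)(\xi_\nu^2-c^2-\omega^2)=\frac2m\sum_\nu z_\nu(t)\int_0^\infty\xi_\nu(s)\sqrt{2TG_\infty(s)}\,dB_\nu(s).
$$

By (10) and (16), the part $s>L$ of either integral has variance at most $C(L^{-1/2}+t/N)$.

On $[0,L]$ we have $\langle y_\nu^2\mathcal G\rangle\le C$. By (17) and the first item above, replacing $w_\nu(t-s)$ by $z_\nu(t)/m$ costs $o(1)$ in $L^2$.

Next, (11) gives $\|\sqrt{\mathcal G}-\sqrt{G_\infty}\|_4^4\le\|\mathcal G-G_\infty\|_2^2\to0$ uniformly on $[0,L]$. Subtract the equations for $y_\nu$ and $\xi_\nu$, and use $\|y_\nu\|_4\le C$. Uniformly in $\nu$ and $s\le L$, we get

$$
\|y_\nu(s)-\xi_\nu(s)\|_2+\big\|y_\nu(s)\sqrt{\mathcal G(s)}-\xi_\nu(s)\sqrt{G_\infty(s)}\big\|_2\le C_L\lambda_\nu+o(1).\tag{19}
$$

The remaining difference thus has variance at most $C_L\sum_\nu z_\nu(t)^2(\lambda_\nu^2+o(1))$. This tends to zero, because $\lambda_\nu^2z_\nu(t)\le Ct^{-2}$ and $\sum_\nu z_\nu(t)\le C$. Together with (18), we have proved

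$$
\Big\|N\mathcal G(t)-\frac1m\sum_\nu\xi_\nu^2e^{-2\lambda_\nu t}\Big\|_2\to0.\tag{20}
$$

**The modes.** The difference $y_\mu(t)-e^{-\lambda_\mu(t-L)}y_\mu(L)$ has mean square at most $2T\int_L^tG$. Using (19) and $\sup_{\lambda\ge0}\lambda e^{-\lambda(t-L)}\to0$, we get

$$
\sup_\mu\|y_\mu(t)-\xi_\mu e^{-\lambda_\mu t}\|_2\to0.
$$

Now $q_\mu/\sqrt N=y_\mu/\sqrt{N\mathcal G}$. The sum in (20) is at least $\xi_1^2$, which is bounded away from zero in probability. So (14) holds in probability, uniformly in $\mu$. The main term is bounded, and $|q_\mu|/\sqrt N\le\sqrt a$ is bounded in $L^4$ by (6). Hence (14) holds in $L^2$. ∎

## IV. Validity threshold for financial spectra

### A. A market with an arbitrary signal

Let $X$ be an $M\times P$ matrix of independent standard Gaussian variables, with $M/P\to\alpha\in(0,1)$, and put $W=XX^{\mathsf T}/P$. The sample covariance matrix of $M$ stocks over $P$ days is

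$$
S=\Sigma^{1/2}W\Sigma^{1/2},
$$

where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_M$.

We also consider $R=D^{-1/2}WD^{-1/2}$, where $D$ is the diagonal part of $W$. This is the correlation matrix of the log-returns of independent geometric Brownian motions, which is the noise benchmark of [1]. Subtracting sample means only lowers $P$ by one.

Let $x_1>\dots>x_M$ be the eigenvalues of the chosen matrix. We discard a fixed number $k\ge0$ of top eigenvalues and put $N=M-k-1$. The rates of [1] are

$$
\lambda_\mu=\frac1{x_{k+\mu}-x_M}-\frac1{x_{k+1}-x_M},\qquad1\le\mu\le N.\tag{21}
$$

The last eigenvalue is omitted because its rate would be infinite.

**Theorem 3.** *Fix $0<\sigma_-\le\sigma_+$ and $\eta,\tau,m_0>0$. There are $A,\delta>0$ with the following property. For all large $N$, and every $\Sigma$ with $\sigma_M\ge\sigma_-$ and $\sigma_{k+1}\le\sigma_+$, the rates of $S$ satisfy (13), (a) and (b) with probability at least $1-\eta$.*

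*(a) At every temperature and for every $t>0$,*

$$
K(t)\le c^2\sqrt{A/c_0}\,\big(t^{-3/4}+N^{-1/2}\big).
$$

*(b) If $m(\tau N^{2/3})\ge m_0$, then $\Delta(t)\ge\delta$ for every $t\ge\tau N^{2/3}$.*

*The constant $A$ depends only on $\alpha,k,\sigma_\pm,\eta$.*

No regularity of the population spectrum is required. The signal may have extensive rank, and the $k$ discarded factors may be arbitrarily strong. For large $N$, (13) gives $m(\tau N^{2/3})\ge a_0-6TA$, so (b) covers a range of temperatures independent of $N$.

*Proof.* Let $x_i^0$ be the eigenvalues of a copy of $W$, coupled to those of $S$ by Lemma 3 (Appendix B). Put $d_\mu=x^0_{k+1}-x^0_{k+\mu}$. By the min–max principle and (A1) in Appendix A, we have $x_1^0\le4$ and $x_{k+1}\le4\sigma_+$ with probability tending to one. With $i=k+\mu$,

$$
\lambda_{\mu+1}-\lambda_\mu\ge\frac{x_i-x_{i+1}}{x_ix_{i+1}}\ge\frac{2(\sqrt{x_i}-\sqrt{x_{i+1}})}{x_{k+1}^{3/2}}\ge b\,(d_{\mu+1}-d_\mu),
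$$

where $b>0$ depends only on $\sigma_\pm$.

Let $H_0$ be the function $H$ for the rates $bd_\mu$. Integrating the counting bounds of Lemma 2 (Appendix A) shows that $U/C\le H_0\le CU$ with probability at least $1-\eta/2$. Since $H\le H_0$, we obtain (13). Part (b) then follows from Lemma 1.

For (a), let $p_r$ be the probability distribution on modes proportional to $e^{-\lambda_\mu r}$. The derivative of $\log[H(t/2)^2/H(t)]$ with respect to the gap $\lambda_{i+1}-\lambda_i$, the other gaps being fixed, is

$$
-2t\,\big[p_t(\mu>i)-p_{2t}(\mu>i)\big].
$$

This is nonpositive, because $p_{2t}(\mu)/p_t(\mu)$ is nonincreasing in $\mu$. Therefore

$$
\frac{H(t/2)^2}{H(t)}\le\frac{H_0(t/2)^2}{H_0(t)}\le A\,U(t),
$$

after enlarging $A$. The bound $G\ge c_0H$ completes the proof. ∎

### B. Pure noise attains the limit

For pure noise, $H_\infty$ is computed from the Marchenko–Pastur law, whose edges are $x_\pm=(1\pm\sqrt\alpha)^2$. In the limit, $1/\lambda=(x_+-x_-)(x-x_-)/(x_+-x)$. The Marchenko–Pastur mean of $1/(x_+-x)$ is $1/(\sqrt\alpha+\alpha)$. It follows that

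$$
T_c=\frac{a_0(1+\sqrt\alpha)}{4\sqrt\alpha\,(3-\sqrt\alpha)}.
$$

Put $\gamma=(1+\sqrt\alpha)^{4/3}/(16\sqrt\alpha)$, and let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process.

**Theorem 4.** *Take the rates (21) of $W$ or of $R$. Let $0<T<T_c$, with $m$ and $\kappa$ as in Theorem 2.*

*(a) For any positive times $t_N$,*

$$
\boxed{\Delta(t_N)\to0\text{ in probability}\iff t_N=o(N^{2/3}).}
$$

*(b) If $t_N/N^{2/3}\to\tau\in(0,\infty)$, then, jointly for finitely many $\mu$ and in law over the data and the thermal noise,*

$$
\frac{q_\mu(t_N)}{\sqrt N}\Longrightarrow\sqrt m\;\frac{(\kappa+g_\mu)\,e^{\gamma\tau\mathfrak a_{k+\mu}}}{\big(\sum_{\nu\ge1}(\kappa+g_\nu)^2e^{2\gamma\tau\mathfrak a_{k+\nu}}\big)^{1/2}}.
$$

*Here the $g_\mu$ are independent standard Gaussian variables, independent of the Airy points.*

*(c) If $N^{2/3}\ll t_N\ll N$, then, in probability,*

$$
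\frac{F_1(t_N)}{\hat F_1(t_N)}\to\frac{\sqrt{1+\kappa^2}}\kappa\,\big(2\Phi(\kappa)-1\big).
$$

*(d) For $W$ and each $\eta>0$, there is $\delta>0$ such that, for large $N$, $K(t)\ge\delta t^{-3/4}$ on $[1,N^{2/3}]$ with probability at least $1-\eta$. If $1\le t_N=o(N^{2/3})$, then $q(t_N)\cdot q(0)/(NK(t_N))\to1$ in probability.*

The limit in (c) tends to $\sqrt{2/\pi}$ as $T\uparrow T_c$. The failure of the quenched solution is therefore visible in the averaged statistic used in [1].

*Proof.* Put $d_\mu=x_{k+1}-x_{k+\mu}$. With probability tending to one, $\lambda_\mu\ge d_\mu/16$ for all $\mu$. Lemma 2 then gives (13) with a random constant $A$ that is bounded in probability. By (A1), $H(s)\to H_\infty(s)$ in probability for each $s>0$.

We may therefore choose sets of spectra, of probability at least $1-\eta$, along which the hypotheses of Theorem 2 hold deterministically. On these sets $m(\tau N^{2/3})\to m$ for every $\tau>0$. Finally, (A2) gives

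$$
N^{2/3}\lambda_\mu\Longrightarrow\gamma(\mathfrak a_{k+1}-\mathfrak a_{k+\mu}),\tag{22}
$$

jointly for finitely many $\mu$.

(a) If $t_N=o(N^{2/3})$, then $NH(t_N)\ge Je^{-2\lambda_Jt_N}\to J$ in probability for each fixed $J$. Theorem 1(ii) gives $\Delta(t_N)\to0$. Otherwise $t_N\ge\tau N^{2/3}$ along a subsequence, for some $\tau>0$, and Lemma 1 applies.

(b) By (13),

$$
\sum_{\nu\ge J}e^{-2\lambda_\nu t_N}\le e^{-\lambda_Jt_N}NH(t_N/2)\le Ce^{-\lambda_Jt_N}.\tag{23}
$$

Since $\mathfrak a_J\to-\infty$, we may truncate the sum in (14) and apply (22).

(c) Use (23) with $J=2$. Only the first mode survives in (14) and (15). Thus

$$
\frac{F_1}{c\sqrt N}\to\sqrt m\,\langle\operatorname{sign}(\kappa+g_1)\rangle,\qquad\frac{\hat F_1}{c\sqrt N}\to\frac{\sqrt m\,\kappa}{\sqrt{1+\kappa^2}}.
$$

(d) With probability tending to one, $\lambda_\mu\le Cd_\mu$ whenever $d_\mu\le\sqrt\alpha$. The lower bound of Lemma 2 then gives $H\ge U/C$. Lemma 1 gives $G\le CU$ on $[0,N^{2/3}]$, and the bound on $K$ follows.

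The variable $\hat q(t_N)\cdot q(0)/N$ has mean $K(t_N)$ and variance at most $c^2a_1/N$. This variance is negligible compared with $K(t_N)^2$. Part (a), applied to $u=q(0)$, gives the last claim. ∎

## V. Conclusion

For uncorrelated Gaussian returns and $0<T<T_c$, the quenched solution of [1] extends from fixed times to all $t=o(N^{2/3})$, and no further. Among the sample covariance matrices of Theorem 3, pure noise has both the longest low-temperature quenched regime and the slowest memory exponent. From times of order $N^{2/3}$ up to $o(N)$, the slow modes of the noise benchmark follow (14).

The proofs use the quartic potential, which makes the drifts in (7) linear. With a signal, our random matrix bound covers covariance matrices; correlation matrices are covered only for pure noise. Theorem 1 has no such restriction, and $v(t)$ can be computed from any measured spectrum. We have not determined the range of the quenched solution for $T\ge T_c$.

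## Appendix A: Counting eigenvalues near the edge

We write $\mathbb P$ and $\mathbb E$ for probability and expectation over the data, and put $x_*=(1+\sqrt{M/P})^2$. We use the following published results, valid when $M/P\to\alpha\in(0,1)$.

**(A1)** The empirical spectral law of $W$ converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $x_\pm$ [13]. The same follows for $R$, since $\|D-I\|\to0$ in probability.

**(A2)** For $W$ [14] and for $R$ [15], $N^{2/3}(x_i-x_*)\Rightarrow\sqrt\alpha(1+\sqrt\alpha)^{4/3}\mathfrak a_i$, jointly for finitely many $i$. The Airy points are distinct and tend to $-\infty$.

**(A3)** For $W$, $\mathbb E(x_1-x_*)_+^2\le CN^{-4/3}$. This is the integrated upper tail bound of [16].

**(A4)** Superpose the eigenvalues of $XX^{\mathsf T}$ and of $X'X'^{\mathsf T}$, where $X'$ is an independent $(M+1)\times(P+1)$ standard Gaussian matrix. The even-numbered points have the law of the eigenvalues of a complex $M\times P$ Wishart matrix [17].

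**(A5)** For this complex matrix, divided by $P$, the number of eigenvalues above a given level is distributed as a sum of independent Bernoulli variables [18]. Its mean differs by $O(1)$, uniformly in the level, from the Marchenko–Pastur prediction with ratio $M/P$ [19].

**Lemma 2.** *Let $d_\mu=x_{k+1}-x_{k+\mu}$ for the matrix $W$. For every $\eta>0$ there is $A$ such that, for large $N$, with probability at least $1-\eta$,*

$$
A^{-1}(1+N\varepsilon^{3/2})\le\#\{\mu\le N:d_\mu\le\varepsilon\}\le A(1+N\varepsilon^{3/2})\qquad\text{for all }0\le\varepsilon\le1.
$$

*The upper bound holds for all $\varepsilon\ge0$, and also for $R$.*

*Proof.* Let $n(\varepsilon)$ count the eigenvalues of $W$ in $[x_*-\varepsilon,\infty)$. Let $n'(\varepsilon)$ be the same count for $X'X'^{\mathsf T}/P$. By (A4), $Z=\lfloor(n+n')/2\rfloor$ is the count for the complex matrix.

Put $\varepsilon_i=2^iN^{-2/3}$ for $i\ge0$. By (A5), $\mathbb EZ(\varepsilon_i)\le C2^{3i/2}$. Chernoff's bound gives $\mathbb P(Z(\varepsilon_i)\ge r2^{3i/2})\le\exp(-r2^{3i/2})$ for all $r$ above a constant. Hence

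$$
Q:=\sup_{i\ge0}2^{-3i/2}n(\varepsilon_i)\quad\text{satisfies}\quad\mathbb EQ^2\le C.
$$

By interlacing, $n'$ is stochastically at most $n+2$. Since $n$ and $n'$ are independent, $\mathbb P(n\le r)^2\le\mathbb P(Z\le r+1)$. For $i$ above a constant and $\varepsilon_i\le1$, (A5) gives $\mathbb EZ(\varepsilon_i)\ge2^{3i/2}/C$. The lower Chernoff bound then gives, for some $\delta>0$,

$$
\mathbb P\big(n(\varepsilon_i)\le\delta2^{3i/2}\big)\le\exp(-\delta2^{3i/2}).
$$

These probabilities have sum at most $\eta/3$ over $i\ge i_0(\eta)$.

By (A2), $|x_{k+1}-x_*|\le A'N^{-2/3}$ with probability at least $1-\eta/3$, for some $A'$. The count in the lemma then lies between $n(\varepsilon-A'N^{-2/3})-k-1$ and $n(\varepsilon+A'N^{-2/3})$. It is also at least one. Both bounds for $W$ follow.

For $R$, note that $D$ and $R$ are independent. Thus

$$
\mathbb E[W\mid R]=R':=\vartheta R+(1-\vartheta)I,\qquad\vartheta=\big(\mathbb E\sqrt{D_{11}}\big)^2\in[1-1/P,1].
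$$

The function

$$
\Psi(V)=\sup_{i\ge0}\frac{\operatorname{tr}(V-x_*+\varepsilon_i)_+}{2^{3i/2}\varepsilon_i}
$$

is convex on symmetric matrices, and $\Psi(W)\le Q\,(1+N^{2/3}(x_1-x_*)_+)$. Jensen's inequality and (A3) give $\mathbb E\Psi(R')\le\mathbb E\Psi(W)\le C$.

For large $N$, each eigenvalue of $R$ above $x_*-\varepsilon_i/4$ gives an eigenvalue of $R'$ above $x_*-\varepsilon_i/2$. There are therefore at most $2\Psi(R')2^{3i/2}$ of them, for every $i$. We conclude using (A2), as before. ∎

## Appendix B: Comparison of gaps

The following auxiliary lemma adapts to singular values the gap comparison for Dyson Brownian motion of Mangoubi and Vishnoi [12, Lemma 4.2].

**Lemma 3.** *Let $P>M$ and $\sigma_M\ge\sigma_-$. The eigenvalues $x_i$ of $S$ and $x_i^0$ of a copy of $W$ can be coupled so that, for all $i<M$,*

$$
\sqrt{x_i}-\sqrt{x_{i+1}}\ge\sqrt{\sigma_-/2}\,\Big(\sqrt{x_i^0}-\sqrt{x^0_{i+1}}\Big).
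$$

*Proof.* Put $\sigma=\sigma_-/2$ and $X_0=(\Sigma-\sigma I)^{1/2}X$. Then $\Sigma^{1/2}X$ has the law of $X_0+\mathcal B(\sigma)$, where $\mathcal B$ is an independent $M\times P$ Brownian matrix.

The singular values of $X_0$ are almost surely distinct and positive. By Bru's theorem [20], those of $X_0+\mathcal B(t)$ remain so and solve

$$
ds_i=d\beta_i+b_i(s)\,dt,\qquad b_i(s)=\frac{P-M}{2s_i}+\sum_{l\ne i}\frac{s_i}{s_i^2-s_l^2},
$$

with independent Brownian motions $\beta_i$. The drift is smooth on $\{s_1>\dots>s_M>0\}$, so the solution is strong and pathwise unique.

Use the coordinates $r_i=s_i-s_{i+1}$ for $i<M$, and $r_M=s_M$. Their drifts are

$$
\frac1{r_i}-\frac{r_i}2\left[\frac{P-M}{s_is_{i+1}}+\sum_{l\ne i,i+1}\left(\frac1{(s_i-s_l)(s_{i+1}-s_l)}+\frac1{(s_i+s_l)(s_{i+1}+s_l)}\right)\right]
$$

for $i<M$, and

$$
\frac{P-M}{2r_M}-\sum_{l<M}\frac{r_M}{(s_l-s_M)(s_l+s_M)}
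$$

for $i=M$. Each denominator in a subtracted term is a product of two positive sums of coordinates. The drift of each coordinate is therefore nondecreasing in all the others.

Run a second solution $\tilde r$ from $\epsilon r(0)$, where $0<\epsilon<1$, with the same Brownian motions. By the mean value formula on $(0,\infty)^M$, the difference $r-\tilde r$ solves a linear ordinary differential equation. Its coefficients are continuous, and the off-diagonal ones are nonnegative. Hence $r\ge\tilde r$ at all times.

The second solution has the law of the singular values of $\epsilon X_0+\mathcal B(t)$. Take $t=\sigma$, let $\epsilon\to0$ along a weakly convergent subsequence of couplings, and divide by $\sqrt P$. ∎
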